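# A Benign Overfitting Theorem for Two-Layer ReLU Networks in Every Fixed Dimension $d\ge 2$

Claude

*Autonomous unpublished manuscript*

## Abstract

A model overfits benignly if it fits noisy labels exactly and still predicts almost optimally. For two-layer ReLU networks, this is known when the dimension grows with the sample size, or when the inputs lie on a sphere, where one neuron can cut off one sample. We show that neither condition is needed. For every fixed $d\ge2$, we give a data-independent initialization of width $O(n\log^4 n)$ from which gradient descent interpolates $n$ noisy samples while its test classification error tends to the Bayes error. This holds for every bounded input density on the unit ball, under a weak regularity condition on the target. We also prove that for $d=1$, no initialization of any width lets the linearized network overfit benignly in regression.

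## 1 Introduction

Neural networks can fit corrupted labels perfectly [ZBH+17], and a perfect fit need not harm prediction. This behavior, called benign overfitting, has been proved for local averaging rules [BRT19], for high-dimensional linear regression [BLLT20], and for two-layer networks whose input dimension grows with the sample size [FCB22, KYS23].

In fixed dimension most of the evidence points the other way. Interpolation with the Laplace kernel or with Sobolev kernels is inconsistent [RZ19, B22]. So is interpolation with the standard ReLU neural tangent kernel [HHLS23, LXCL23]. Univariate ReLU interpolants of small norm also keep a nonvanishing excess error [KYS23, JVS24]. Experiments suggest that this "tempered" overfitting is typical, and that it fades only as the dimension grows [MSA+22, KYS23].

Two positive results are closest to ours. Haas, Holzmüller, von Luxburg and Steinwart [HHLS23] add a narrow spike to a smooth kernel, and realize the sum in infinitely wide networks by changing the activation function. Park, Blöbaum and Kasiviswanathan [PBK25] keep the ReLU and change the initialization. For inputs uniform on a sphere, they add neurons that are active only on small caps, and prove that gradient flow overfits benignly.

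Caps are useful because every point of a sphere is an extreme point. When the inputs fill a cube or a ball, any neuron that is active at a typical sample is active on a constant fraction of the domain. No neuron can then serve as a spike.

We consider the network
$$f(x)=\sum_{r=1}^m a_r\,\sigma(\langle w_r,x\rangle+b_r),\qquad \sigma(z)=\max\{z,0\},$$
with all parameters trained by gradient descent, and we ask:

> *Can this network overfit benignly in fixed dimension when the inputs have a density?*

It can, as soon as $d\ge2$. Our contributions are these.

- We give an initialization, depending only on $n$ and $d$, that yields benign overfitting for all input distributions that are at least two-dimensional in the sense of Assumption 3.1. We know of no earlier such result for any input density in fixed dimension.
- We show that dimension two is the exact threshold for linearized networks. Our lower bound for $d=1$ covers every initialization, whereas [HHLS23, LXCL23] treat the standard tangent kernels.

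### 1.1 Main Result

Let $(x_i,y_i)_{i\le n}$ be i.i.d. with $x_i\sim\mu$ and $|y_i|\le1$. Let $f^*(x)=\mathbb E[y\mid x]$, and define
$$\operatorname{err}(f):=\int\min\{1,(f-f^*)^2\}\,d\mu .$$
The excess squared risk of $f$, with its output clipped to $[-1,1]$, is at most $4\operatorname{err}(f)$. For labels $\pm1$, the excess classification error of $\operatorname{sgn} f$ is at most $\int\min\{1,|f-f^*|\}\,d\mu\le\sqrt{\operatorname{err}(f)}$.

**Theorem 1.1 (Benign overfitting).** *Let $d\ge2$, and let Assumptions 3.1 and 3.2 hold with constant $A$. There are $C$ and $n_0$, depending only on $d$ and $A$, such that for $n\ge n_0$ the networks $f_t$ of Algorithm 1 have width $O(n\log^4n)$ and satisfy the following.*

1. *With probability at least $1-C/\log^2n$, the parameters converge, and the limit satisfies $f_\infty(x_i)=y_i$ for all $i$.*
2. $\displaystyle \mathbb E\sup_{t\ge n^{15}}\operatorname{err}(f_t)\le C/\sqrt{\log n}$.

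The proof shows that the linearized network obeys the same bound. The next theorem is a converse. Its tangent models (Definition 6.1) include the linearization of a two-layer ReLU network at any data-independent initialization.

**Theorem 1.2 (One dimension).** *Let $x$ be uniform on $[-1,1]$, and let $y$ be an independent uniform sign. There are absolute constants $c>0$ and $n_0$ such that, for $n\ge n_0$, the predictor $\hat f$ of every tangent model satisfies*
$$\mathbb E\operatorname{err}(\hat f)+\Pr[\hat f\text{ does not interpolate the sample}]\ge c .$$

**Roadmap.** Section 2 explains the ideas, and Section 3 gives the algorithm and the tools. Section 4 approximates $f^*$. Section 5 proves Theorem 1.1, and Section 6 proves Theorem 1.2. Section 7 discusses what remains open.

## 2 Technique Overview

As in [BLLT20, HHLS23], we want a kernel matrix that is close to the identity plus a matrix of rank $o(n)$. The difficulty is to build one from neurons that are not localized.

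**Technique I: Geometric thresholds.** A *comb* is a group of $J$ parallel neurons whose thresholds lie at distances $\delta,2\delta,4\delta,\dots$ from one hyperplane. Modulo two functions, a step and a ramp at that hyperplane, each of these neurons is supported in a thin slab. Because the widths grow geometrically, the correlations between the $J$ slab functions decay geometrically. Hence $k$ combs give $2k$ global directions and about $kJ$ slab directions of comparable strength. With $J\approx\log n$ and $k\approx n/\sqrt{\log n}$, we get $2k\ll n\ll kJ$.

**Technique II: Crossing slabs.** Baum [B88] memorizes data with slabs placed through the samples. Our slabs are drawn without looking at the data, and they contain polynomially many samples on average. However, when $\mu$ is at least two-dimensional, two samples rarely share a slab. So the slab kernel is nearly diagonal. The computation is the energy estimate used in projection theorems [K68].

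**Technique III: Counting small eigenvalues.** We have only about $n\sqrt{\log n}$ slabs, too few for the matrix Chernoff bound to control the least eigenvalue. It does show that only an $e^{-c\sqrt{\log n}}$ fraction of the eigenvalues are small. A second, weak family of neurons keeps all eigenvalues above $1/\operatorname{polylog}n$. Together these facts control the inverse kernel matrix, and hence the leave-one-out error.

## 3 Preliminaries

### 3.1 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\Phi^+$ for the pseudoinverse. We set $L=\ln n$ and $N=n+1$. In Sections 3–5, constants $c,C>0$ depend only on $d$ and $A$, and $n$ is sufficiently large.

### 3.2 Data distribution

Fix $A\ge1$.

**Assumption 3.1 (Inputs).** The measure $\mu$ is supported in the unit ball, and every ball of radius $r$ has mass at most $Ar^2$.

This holds for every bounded density on the unit ball when $d\ge2$. It also holds for bounded densities on compact smooth submanifolds of dimension at least two.

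**Assumption 3.2 (Target).** For every $r\in(0,1/2)$ there is a $(1/r)$-Lipschitz function $g:\mathbb R^d\to[-1,1]$ with $\|f^*-g\|_{L^2(\mu)}\le A(\ln(1/r))^{-20}$.

This holds for Hölder functions of any positive exponent. It also allows jumps along a set whose $r$-neighborhood has mass $r^{\Omega(1)}$, such as a smooth decision boundary under a bounded density.

### 3.3 Network function and training algorithm

**Definition 3.3 (Initial neurons).** Let
$$J=\lfloor L/10\rfloor,\qquad k=\lceil n/\sqrt L\rceil,\qquad \delta_j=2^jn^{-0.9},\qquad \Delta=1/(nL^3).$$
All random choices below are independent.

- *Combs.* For each $q\in[k]$, draw $u_q$ uniformly from the unit sphere and $\tau_q$ uniformly from $[-2,2]$. Put $z_q(x)=\langle u_q,x\rangle-\tau_q$. Include the neurons
$$\sqrt{12/(kJ)}\;\delta_j^{-3/2}\,\sigma(z_q(x)-\delta_j),\qquad j\in[J].$$
- *Grids.* Draw $\lceil L\rceil$ uniform unit vectors $v$. For each of them, include the neurons
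$$L^{-9}\Delta^{-1}\sigma(\langle v,x\rangle-\tau),\qquad \tau\in\Delta\mathbb Z\cap[-2,2].$$

Let $\phi(x)\in\mathbb R^m$ list these neurons, and write $\phi(x)=\sigma(W^\circ(x,1))$ with $W^\circ\in\mathbb R^{m\times(d+1)}$.

Directly from the definition, $m=O(nL^4)$, $n^{-0.9}\le\delta_j\le n^{-0.8}$, and $|\phi(x)|^2\le Cn^3$ on the unit ball.

**Algorithm 1 (Gradient descent from combs).**

1. Set the hidden weights and biases to $W_0=n^{15}W^\circ$, and the output weights to zero.
2. Run gradient descent on all parameters, with loss $\frac12\sum_i(f(x_i)-y_i)^2$ and step size $n^{-36}/4$. Any value $\sigma'(0)\in[0,1]$ may be used.
3. Let $f_t$ be the network after $t$ steps.

### 3.4 Tools from previous work

**Lemma 3.4 (Chernoff bound).** *Let $Z$ be a sum of independent variables with values in $[0,b]$. If $R\ge6\,\mathbb EZ$, then $\Pr[Z\ge R]\le2^{-R/b}$.*

**Lemma 3.5 (From Lemmas 3.4 and 5.8 of [T12]).** *If $Y_1,\dots,Y_k$ are independent positive semidefinite matrices with $\|Y_q\|\le B$, then*
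$$\mathbb E\operatorname{tr}\exp\Big(-\frac1B\sum_qY_q\Big)\le\operatorname{tr}\exp\Big(-\frac1{2B}\sum_q\mathbb EY_q\Big).$$

We also use the following standard bound for a uniform unit vector $u$ and $x\ne0$:
$$\Pr[|\langle u,x\rangle|\le s]\le C\min\{1,s/|x|\}.\tag{1}$$

## 4 Existence of a Network to Approximate $f^*$

This section shows that the first neurons of the combs already approximate the target.

**Lemma 4.1.** *There is $\alpha^*\in\mathbb R^m$, independent of the sample, with $|\alpha^*|\le1$ and*
$$\mathbb E\|f^*-\langle\alpha^*,\phi\rangle\|_{L^2(\mu)}^2\le CL^{-40}.$$

*Proof.* Take $g$ from Assumption 3.2 with $r=n^{-1/(20(d+2))}$. Multiply it by a Lipschitz cutoff that equals one on the unit ball and vanishes outside radius two. Then convolve with $\mathcal N(0,r^4I)$. The result $G$ satisfies $|G-g|\le Cr$ on the unit ball, and $|\widehat G(\xi)|\le Ce^{-r^4|\xi|^2/2}$.

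Fourier inversion in polar coordinates gives $G(x)=\mathbb E_uF_u(\langle u,x\rangle)$, where
$$F_u(s)=c_d\operatorname{Re}\int_0^\infty\widehat G(\rho u)e^{i\rho s}\rho^{d-1}d\rho .$$
The function $F_u$ and its first two derivatives are bounded by $Cr^{-2(d+2)}=Cn^{0.1}$. Multiply $F_u$ by a fixed smooth cutoff that equals one on $[-1,1]$ and is supported in $[-3/2,3/2]$, and call the product $\tilde F_u$. Then $\tilde F_u(s)=\int\tilde F_u''(\tau)\sigma(s-\tau)\,d\tau$.

The variable $\tau_q+\delta_1$ has density $1/4$ on $[-3/2,3/2]$. So for $|x|\le1$, the average
$$\frac1k\sum_{q=1}^k4\tilde F_{u_q}''(\tau_q+\delta_1)\,\sigma(z_q(x)-\delta_1)$$
has mean $G(x)$ and variance at most $Cn^{0.2}/k$. It equals $\langle\alpha^*,\phi(x)\rangle$ for a vector with $|\alpha^*|^2\le Cn^{0.2}J\delta_1^3\le1$. The total mean squared error is at most $C(L^{-40}+r^2+n^{0.2}/k)\le CL^{-40}$. ∎

## 5 Our Result

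We add the test point to the sample and work with $N$ exchangeable points. Let $\Phi\in\mathbb R^{N\times m}$ have rows $\phi(x_i)^\top$. Let $K=\Phi\Phi^\top$, with eigenvalues $\lambda_1,\dots,\lambda_N$.

Section 5.1 counts the samples in a slab. Sections 5.2–5.4 locate the eigenvalues of $K$. Section 5.5 turns this into an error bound, and Section 5.6 analyzes gradient descent. Section 5.7 completes the proof.

### 5.1 Upper bound of the number of samples in a slab

**Definition 5.1 (Spread sample).** Write $r_{il}=|x_i-x_l|$. The sample is *spread* if

- (a) $\sum_{l\ne i}\min\{\delta_1^{-1},r_{il}^{-1}\}\le12\sqrt A\,N$ for every $i$;
- (b) $\sum_{l\ne i}r_{il}^{-1}\le10nL^2$ for every $i$;
- (c) $\sum_i\sum_{l\ne i}\min\{1,n^{-0.8}/r_{il}\}^2\le\sqrt n$.

**Lemma 5.2.** *The sample is spread with probability at least $1-C/L^2$.*

*Proof.* Conditionally on $x_i$, the distances $r_{il}$ are independent, and
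$$\mathbb E\,r_{il}^{-1}\le\int_0^\infty\min\{1,A/s^2\}\,ds=2\sqrt A .$$
By Lemma 3.4 with $b=n^{0.9}$, property (a) fails with probability at most $N2^{-n^{0.1}}$.

Except with probability $AN^2/(nL)^2$, all distances are at least $1/(nL)$. In that case $r_{il}^{-1}=\min\{nL,r_{il}^{-1}\}$. Applying Lemma 3.4 to these truncated variables gives (b), except with further probability $N2^{-10L}$.

Each term in (c) has mean at most $\int_0^1\min\{1,An^{-1.6}/s\}\,ds\le Cn^{-1.6}L$. By Markov's inequality, (c) fails with probability at most $CLn^{-0.1}$. ∎

Through Section 5.4, we fix a spread sample, and the only randomness is the initialization. For one comb, drop the index $q$ and define
$$S_j=\{x:0<z(x)\le4\delta_j\},\qquad n_j=\#\{i:x_i\in S_j\}.$$
A *profile* is a function $g:\mathbb R\to[0,1]$ that vanishes outside $(0,4]$. It defines vectors $g_j\in\mathbb R^N$ by $g_j(i)=\delta_j^{-1/2}g(z(x_i)/\delta_j)$.

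**Lemma 5.3.** *There is a constant $C_1$ such that the following hold for every profile $g$.*

1. $\mathbb E[\mathbf 1\{x_i\in S_j\}\,n_j]\le C_1N\delta_j^2$ *for every $i$. Hence* $\mathbb E\,n_j^2\le C_1N^2\delta_j^2$.
2. *The diagonal entries of $\mathbb E\,g_jg_j^\top$ equal $\frac14\int g^2$. Its off-diagonal part is entrywise nonnegative and has squared Frobenius norm at most $C\sqrt n$.*
3. $0\le\langle g_j,g_{j'}\rangle\le n_j/\sqrt{\delta_j\delta_{j'}}$ *for all $j,j'$.*

*Proof.* Given $u$, the variable $z(x_i)$ has density $1/4$ on $[-1,1]$. This gives the diagonal entries in part 2, and also $\Pr[x_i\in S_j\mid u]=\delta_j$.

Two points of $S_j$ satisfy $|\langle u,x_i-x_l\rangle|\le4\delta_j$. So by (1),
$$\Pr[x_i,x_l\in S_j]\le C\delta_j\min\{1,\delta_j/r_{il}\}.$$
Summing over $l$ and using (a) and $N\delta_j\ge1$ proves part 1. Dividing by $\delta_j$ and using (c) completes part 2. Part 3 holds because $g_j$ is supported on the samples in $S_j$. ∎

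### 5.2 Upper bound of the distance from $K$ to the identity

We first show that most eigenvalues are close to one.

**Lemma 5.4.** $\ \mathbb E\sum_i\min\{1,(\lambda_i-1)^2\}\le CN/\sqrt L$.

*Proof.* We will write $K=I+R+F$ with
$$\mathbb E[\operatorname{rank}R+\|F\|_F^2]\le CN/\sqrt L .$$
This suffices. By the Eckart–Young theorem, once the largest $\operatorname{rank}R$ singular values of $K-I$ are removed, the squares of the others sum to at most $\|F\|_F^2$.

We use the fact that changing a matrix $M$ by a matrix of rank $r$ changes $MM^\top$ by a matrix of rank at most $2r$.

*Combs.* Take the profile $\psi(s)=(1-s)\mathbf 1\{0<s\le1\}$, which has $\int\psi^2=1/3$. For every $z$,
$$\delta_j^{-3/2}\sigma(z-\delta_j)=\delta_j^{-1/2}\psi(z/\delta_j)+\delta_j^{-3/2}(z-\delta_j)\mathbf 1\{z>0\}.$$
For all $j$, the last term lies in the span of $\mathbf 1\{z>0\}$ and $z\mathbf 1\{z>0\}$. So, up to rank $4k$, the contribution of the combs to $K$ is
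$$\Sigma=\frac{12}{kJ}\sum_{q=1}^k\sum_{j=1}^J\psi_{q,j}\psi_{q,j}^\top .$$
Part 2 of Lemma 5.3 gives $\|\mathbb E\Sigma-I\|_F^2\le C\sqrt n$. Moreover,
$$\mathbb E\|\Sigma-\mathbb E\Sigma\|_F^2\le\frac{144}{kJ^2}\sum_{j,j'}\mathbb E\langle\psi_j,\psi_{j'}\rangle^2\le\frac{CN^2}{kJ^2}\sum_{j\le j'}2^{j-j'}\le\frac{CN^2}{kJ}\le\frac{CN}{\sqrt L}.$$
Here the first step uses independence of the combs, and the second uses parts 1 and 3 of Lemma 5.3.

*Grids.* Let $H=L^2/n$. Replace each function $s\mapsto\sigma(s-\tau)$ by its piecewise linear interpolant on $H\mathbb Z$. On $[-1,1]$ these interpolants span a space of dimension at most $2/H+3$. Over all directions $v$, the replaced features therefore have rank at most $Cn/L$.

The interpolation error is at most $H$, and it vanishes unless $s$ and $\tau$ lie in the same cell of $H\mathbb Z$. Since $H/\Delta=L^5$, each row of the error matrix $E$ has squared norm at most
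$$\lceil L\rceil\,(L^5+1)\,(L^{-9}L^5)^2\le C/L^2 .$$
Thus, up to rank $Cn/L$, the grids contribute the matrix $EE^\top$, whose trace is at most $CN/L^2$.

Put the eigenvalues of $EE^\top$ that exceed one into $R$, and the others into $F$. The number of the former and the sum of squares of the latter are both bounded by the trace. Adding the two contributions gives the decomposition. ∎

### 5.3 Upper bound of the number of small eigenvalues

Lemma 5.4 still allows $N/\sqrt L$ eigenvalues near zero, which is too many for inverting $K$. We now show that there are far fewer.

**Lemma 5.5.** $\ \mathbb E\,\#\{i:\lambda_i<1/640\}\le CNe^{-c\sqrt L}$.

*Proof.* The tent
$$\chi(s)=\sigma(s-1)-\tfrac32\sigma(s-2)+\tfrac12\sigma(s-4)$$
is a profile with $\int\chi^2=1$. For one comb, let $p_j(i)=\delta_j^{-3/2}\sigma(z(x_i)-\delta_j)$. Then
$$\chi_j=p_j-3\sqrt2\,p_{j+1}+4p_{j+2}\qquad(j\le J-2).$$
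Since $(5+3\sqrt2)^2<86$, the triangle inequality gives $\sum_{j\le J-2}\chi_j\chi_j^\top\preceq86\sum_jp_jp_j^\top$.

Discard the crowded slabs by setting
$$Y=\sum_{j\le J-2}\mathbf 1\{n_j\le8C_1N\delta_j\}\,\chi_j\chi_j^\top .$$
The combs give independent copies $Y_1,\dots,Y_k$, and
$$K\succeq\frac1{8kJ}\sum_qY_q.\tag{2}$$

By part 3 of Lemma 5.3, the Gram matrix of the retained vectors has entries at most $8C_1N2^{-|j-j'|/2}$. Bounding its row sums gives $\|Y\|\le B:=48C_1N$.

By part 1 and Markov's inequality,
$$\mathbb E\big[\chi_j(i)^2\,\mathbf 1\{n_j>8C_1N\delta_j\}\big]\le\frac1{\delta_j}\cdot\frac{C_1N\delta_j^2}{8C_1N\delta_j}=\frac18 .$$
So every diagonal entry of $\mathbb EY$ is at least $(J-2)/8\ge J/10$. Discarding slabs only decreases the nonnegative off-diagonal entries. By part 2, the off-diagonal part has squared Frobenius norm at most $CJ^2\sqrt n$. Hence all but $C\sqrt n$ eigenvalues of $\mathbb EY$ are at least $J/20$, and the rest are nonnegative.

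Put $\omega=kJ/B=\Theta(\sqrt L)$. Lemma 3.5 gives
$$\mathbb E\operatorname{tr}\exp\Big(-\frac1B\sum_qY_q\Big)\le C\sqrt n+Ne^{-\omega/40}.$$
Each eigenvalue of $\sum_qY_q$ below $kJ/80$ contributes at least $e^{-\omega/80}$ to this trace. The expected number of such eigenvalues is therefore at most
$$C\sqrt n\,e^{\omega/80}+Ne^{-\omega/80}\le CNe^{-c\sqrt L}.$$
Now apply (2). ∎

### 5.4 Lower bound of the least eigenvalue

The grids are needed only for the next lemma.

**Lemma 5.6.** *With probability at least $1-2/n^2$, we have $K\succeq\lambda_0I$, where $\lambda_0=L^{-18}/24$.*

*Proof.* Say that a direction $v$ isolates $i$ if $|\langle v,x_i-x_l\rangle|>4\Delta$ for all $l\ne i$. By (1) and (b), a random direction fails to isolate $i$ with probability at most $C\Delta nL^2=C/L\le e^{-3}$. So with probability at least $1-Nn^{-3}$, every $i$ is isolated by some grid direction.

For each $i$, choose such a direction $v$, and let $\tau$ be the grid point nearest to $\langle v,x_i\rangle$. Combine the neurons at $\tau-\Delta,\tau,\tau+\Delta$ with coefficients $1,-2,1$. The result is a tent that is at least $L^{-9}/2$ at $x_i$ and vanishes at all other samples.

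Different indices use disjoint triples of neurons. By Cauchy–Schwarz, $(L^{-18}/4)|\beta|^2\le6|\Phi^\top\beta|^2$ for every $\beta\in\mathbb R^N$. ∎

### 5.5 Upper bound of the test error

Let $\Phi_{\rm tr}$ consist of the first $n$ rows of $\Phi$. Define $\hat\alpha=\Phi_{\rm tr}^+(y_1,\dots,y_n)^\top$ and $\hat f=\langle\hat\alpha,\phi\rangle$.

**Theorem 5.7.** $\ \mathbb E\operatorname{err}(\hat f)\le C/\sqrt L$.

*Proof.* Let $\mathcal E$ be the event that the sample is spread and $K\succeq\lambda_0I$. By Lemmas 5.2 and 5.6, $\Pr[\mathcal E^c]\le C/L^2$. On $\mathcal E$, let $Q=K^{-1}$ and $\mathbf f=(f^*(x_i))_{i\le N}$.

For $\lambda\ge1/640$ we have $(1/\lambda-1)^2\le640^2\min\{1,(\lambda-1)^2\}$. Each smaller eigenvalue contributes at most $\lambda_0^{-2}$ to $\|Q-I\|_F^2$. So Lemmas 5.4 and 5.5 give
$$\mathbb E[\mathbf 1_{\mathcal E}\|Q-I\|_F^2]\le\frac{CN}{\sqrt L}+CL^{36}Ne^{-c\sqrt L}\le\frac{CN}{\sqrt L}.\tag{3}$$

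Next write $Q\mathbf f=Q\Phi\alpha^*+Q(\mathbf f-\Phi\alpha^*)$. Since $\|Q\Phi\|^2=\|Q\|\le\lambda_0^{-1}$, Lemma 4.1 gives
$$\mathbb E[\mathbf 1_{\mathcal E}|Q\mathbf f|^2]\le2\lambda_0^{-1}+C\lambda_0^{-2}NL^{-40}\le CN/L^4.\tag{4}$$

Let $\hat f_{-i}$ be the predictor fitted to all points except the $i$-th. Block inversion gives the leave-one-out formula [D83]
$$\hat f_{-i}(x_i)=-\sum_{l\ne i}Q_{il}y_l/Q_{ii}.$$
With $\xi_l=y_l-f^*(x_l)$, this becomes
$$\hat f_{-i}(x_i)-f^*(x_i)=-\frac{(Q\mathbf f)_i+\sum_{l\ne i}Q_{il}\xi_l}{Q_{ii}}.$$
Given the inputs and the initialization, the $\xi_l$ are independent and centered, with variance at most one. At most $4\sum_i(Q_{ii}-1)^2$ indices have $Q_{ii}<1/2$, and each has truncated error at most one. For the other indices we use the display. This yields
$$\sum_{i=1}^N\mathbb E_\xi\min\{1,(\hat f_{-i}(x_i)-f^*(x_i))^2\}\le4\|Q-I\|_F^2+4|Q\mathbf f|^2\quad\text{on }\mathcal E.$$
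By exchangeability, the left side has expectation $N\,\mathbb E\operatorname{err}(\hat f)$. It is at most $N$ on $\mathcal E^c$. The theorem follows from (3) and (4). ∎

### 5.6 Convergence analysis

It remains to show that gradient descent reaches a network close to $\hat f$. This is a lazy-training argument [DZPS19, COB19], which we give in full. Put $P=n^3$.

**Lemma 5.8.** *Suppose $\Phi_{\rm tr}\Phi_{\rm tr}^\top\succeq\lambda_0I$. Then the parameters of Algorithm 1 converge to an interpolating network. Moreover, $|f_t(x)-\hat f(x)|\le1/P$ for all $t\ge P^5$ and $|x|\le1$.*

*Proof.* The $n$ singular values of $\Phi_{\rm tr}$ lie in $[1/P,P]$. Also $|\phi(x)|\le P$ and $\sqrt{2n}\le P$.

Let $a_t$ and $W_t$ be the parameters at step $t$. Rescale them as $\alpha_t=P^5a_t$ and $V_t=W_t/P^5$, so that $f_t(x)=\langle\alpha_t,\sigma(V_t(x,1))\rangle$. Let $\Phi_t$ be the training feature matrix of $V_t$, so that $\Phi_0=\Phi_{\rm tr}$. Let $e_t=\Phi_t\alpha_t-y$ and $\eta=1/(4P^2)$. The updates satisfy
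$$\alpha_{t+1}=\alpha_t-\eta\Phi_t^\top e_t,\qquad \|V_{t+1}-V_t\|_F\le\eta P^{-19}|\alpha_t||e_t|.$$
Since $\sigma$ is $1$-Lipschitz, $\|\Phi_t-\Phi_s\|\le P\|V_t-V_s\|_F$.

Let $\rho=1-\eta/(8P^2)$. We prove by induction that
$$|e_t|\le P\rho^t,\qquad\|V_t-V_0\|_F\le128P^{-12}.\tag{5}$$
Both bounds hold at $t=0$. Assume them up to step $t$. Then the singular values of $\Phi_s$ lie in $[1/(2P),2P]$ for $s\le t$, and $\eta\sum_{s\le t}|e_s|\le8P^3$. Hence $|\alpha_s|\le16P^4$ for $s\le t+1$. Summing the increments of $V_s$ gives the second bound at step $t+1$.

For the first bound, write
$$e_{t+1}=(I-\eta\Phi_t\Phi_t^\top)e_t+(\Phi_{t+1}-\Phi_t)\alpha_{t+1}.$$
This gives $|e_{t+1}|\le(1-\eta/(4P^2)+256\eta P^{-10})|e_t|\le\rho|e_t|$, which proves (5). The parameter increments are therefore summable, and the limit interpolates.

By (5), $\|\Phi_s-\Phi_0\|\le128P^{-11}$ for all $s$. So the component of $\alpha_t$ orthogonal to the row space of $\Phi_0$ has norm at most $128P^{-11}\cdot8P^3$. The vector $\hat\alpha$ lies in that row space. The component of $\alpha_t-\hat\alpha$ in it has norm at most
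$$P|\Phi_0\alpha_t-y|\le P|e_t|+2048P^{-6}.$$
Therefore
$$|f_t(x)-\hat f(x)|\le P|\alpha_t-\hat\alpha|+\sqrt2\,|\alpha_t|\,\|V_t-V_0\|_F\le P^3e^{-t/(32P^4)}+O(P^{-5}).$$
For $t\ge P^5$ this is at most $1/P$. ∎

### 5.7 Putting it all together

*Proof of Theorem 1.1.* The matrix $\Phi_{\rm tr}\Phi_{\rm tr}^\top$ is a principal submatrix of $K$. By Lemmas 5.2 and 5.6, the hypothesis of Lemma 5.8 holds with probability at least $1-C/L^2$. This proves part 1.

On that event, $\operatorname{err}(f_t)\le2\operatorname{err}(\hat f)+2P^{-2}$ for all $t\ge n^{15}$. Off that event, $\operatorname{err}(f_t)\le1$. Theorem 5.7 now gives part 2. ∎

## 6 Lower Bound in One Dimension

Section 6.1 defines the models. Section 6.2 shows that a block of consecutive samples cannot all have small leave-one-out weights. Section 6.3 deduces Theorem 1.2.

### 6.1 Definitions

**Definition 6.1 (Tangent model).** A tangent model on $\mathbb R$ consists of a function $f_0$ and a finite feature vector $\phi$. Each feature is affine on either side of a single breakpoint, and may jump there. The model may be random and may depend on $n$, but it is independent of the sample. Its predictor is
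$$\hat f=f_0+\big\langle\Phi_{\rm tr}^+(y_i-f_0(x_i))_{i\le n},\ \phi\big\rangle .$$

Every partial derivative of a two-layer ReLU network with respect to a parameter is such a feature. So the definition covers the limit of gradient descent on the linearized network, for any width, initialization and scaling of the parameters.

Draw $N$ uniform points, and let $K$ be their kernel matrix. Almost surely the points are distinct and none is a breakpoint. Let $K_{-i}$ omit row and column $i$. When $K_{-i}$ is invertible, let $u_i\in\mathbb R^N$ be the vector $K_{-i}^{-1}(K_{li})_{l\ne i}$, with a zero in position $i$. Writing $\mathbf e_i$ for the standard basis, we have
$$(\mathbf e_i-u_i)^\top K=D_i\mathbf e_i^\top\quad\text{for some }D_i\ge0.\tag{6}$$
Call $i$ *good* if $K_{-i}$ is invertible and $|u_i|\le\epsilon_0:=10^{-5}$.

At most one good index has $D_i=0$. Indeed, $\mathbf e_i-u_i$ then spans the null space of $K$, and these vectors are not parallel for two different good indices.

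### 6.2 Upper bound of the number of good indices in a block

Call a block of $81$ consecutive sample points *regular* if its gaps are within a factor of two of each other.

**Lemma 6.2.** *In a regular block $B$, some index is not good or has $D_i=0$.*

*Proof.* Suppose that all indices of $B$ are good and have $D_i>0$.

Each feature is affine on $B$, or is affine on all the samples to the left of $B$. So the submatrix of $K$ between these two sets has rank at most four. The same holds on the right, and hence $\operatorname{rank}K_{B^c,B}\le8$.

Let $U$ have rows $u_i^\top$ for $i\in B$, and let $D=\operatorname{diag}(D_i)_{i\in B}$. By (6),
$$(I-U_{B,B})K_{B,B}=D+U_{B,B^c}K_{B^c,B}.$$
Since $\|U_{B,B}\|\le9\epsilon_0$, we obtain
$$K_{B,B}=(I+F)D+R,\qquad\|F\|\le18\epsilon_0,\qquad\operatorname{rank}R\le8.\tag{7}$$

Split $B$ into nine consecutive groups of nine points. In group $a$, let $i_a$ maximize $D_i$ among the middle five indices. Two of the other four middle indices lie on the same side of $i_a$. Define two unit vectors, each orthogonal to all affine functions on the sample:

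- $w_a$ is supported on $i_a$ and those two indices;
- $v_a$ is supported on $i_a$ and the two outermost indices of the group on the opposite side.

The three entries of such a vector are proportional in magnitude to the three pairwise distances. These distances are within a factor of $16$ of each other, so each entry has magnitude at least $1/28$.

A feature is orthogonal to one of these vectors unless its breakpoint lies in the interval spanned by the vector's support. The intervals of $v_a$ and $w_b$ share at most one point. That point is a sample, so it is not a breakpoint. Hence
$$v_a^\top Kw_b=0\quad\text{for all }a,b\in[9].\tag{8}$$

Let $V$ have columns $v_a$, and let $\widetilde W$ have columns $Dw_b/D_{i_b}$. In each matrix the columns have disjoint supports and norm at most one, so $\|V\|,\|\widetilde W\|\le1$. The matrix $V^\top\widetilde W$ is diagonal, with entries of magnitude at least $1/784>18\epsilon_0$. Thus $V^\top(I+F)\widetilde W$ has rank nine. But (7) and (8) show that its rank is at most eight, a contradiction. ∎

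### 6.3 Proof of Theorem 1.2

Divide the sorted points into $\lfloor N/81\rfloor$ disjoint blocks. Uniform spacings are proportional to i.i.d. exponential variables, so each block is regular with an absolute probability $p_0>0$. By Lemma 6.2, the expected number of indices that are not good is at least $p_0\lfloor N/81\rfloor-1$. By exchangeability, for large $n$ the test index is not good with probability at least $p_0/100$.

Condition on the inputs and the model, and suppose the test index is not good. There are two cases.

- *The training kernel matrix is singular.* The label vectors that can be interpolated lie in a proper affine subspace, which contains at most half of $\{\pm1\}^n$.
- *The matrix is invertible, and the weight vector $u$ of the test point has $|u|>\epsilon_0$.* The prediction is a constant plus $Z=\sum_lu(l)y_l$. Since $\mathbb EZ^4\le3|u|^4$, the Paley–Zygmund inequality gives $\Pr[Z^2\ge|u|^2/2]\ge1/12$. By symmetry of $Z$, the squared prediction is at least $\epsilon_0^2/2$ with probability at least $1/24$.

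Here $f^*=0$, so
$$\frac{p_0}{100}\le2\Pr[\hat f\text{ does not interpolate}]+\frac{48}{\epsilon_0^2}\,\mathbb E\operatorname{err}(\hat f).\qquad∎$$

## 7 Conclusion

A two-layer ReLU network trained by gradient descent can overfit benignly without high dimension, a modified activation, or inputs in convex position. Geometrically spaced biases suffice in every dimension $d\ge2$. In dimension one, no initialization suffices for the linearized network.

Our result is asymptotic. It uses a designed initialization in the kernel regime, and we have not optimized its polynomial exponents. Unlike the spherical result of [PBK25], it needs some regularity of the target, and it bounds the squared risk only after clipping. We do not know whether these two conditions can be removed, or whether any initialization beats the rate $1/\sqrt{\log n}$ for inputs uniform on a cube.
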